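# Solution Generators that Can Be Trained and Sampled: The Reach of Invex Relaxations for Combinatorial Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative models that output solutions of a combinatorial problem and are trained by policy gradient. Caramanis et al. (2023) built such models with a benign training landscape, but for NP-hard problems they cannot be sampled efficiently. This left open whether a model can be trainable, be samplable, and have a non-trivial approximation ratio. We answer affirmatively. Under a mild variance condition, every polynomial-time α-approximation algorithm for a linear objective yields a samplable model in which every local maximum of the training objective has ratio α, up to an additive ε. This holds for every distribution of instances, and a first-order method reaches this quality from any starting point. Asking in addition that the objective be *invex*, so that all stationary points are global optima, has a price. We determine the best ratio of an invex model exactly for every Boolean predicate, assuming NP has no randomized quasi-polynomial algorithms. For Max-Cut, the two ratios are 0.878 and 1/2.

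## 1 Introduction

Learned solvers are now applied to routing, partitioning and constraint satisfaction. In a common design, a parametric *generator* reads an instance and outputs a random solution, and its parameters are trained by policy gradient on the observed rewards [3]. The training objective is non-convex, and natural generators such as product distributions have bad local optima.

Caramanis, Fotakis, Kalavasis, Kontonis and Tzamos [2] gave a theoretical framework for this design. They showed that mixtures of Gibbs distributions have few parameters, contain near-optimal solvers, and can be trained in polynomially many gradient steps. However, each step needs samples, and for NP-hard problems their distributions are hard to sample. Their work leaves the following problem open.

> For hard combinatorial problems, is there a generator with polynomially many parameters that is efficiently trainable, is efficiently samplable, and has a non-trivial approximation guarantee?

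To our knowledge, no earlier result answers it. Graph neural networks can represent semidefinite programming algorithms [4], but this does not show that training finds them. Learning the input of an approximation algorithm has been explored experimentally [6]. Gradient descent can emulate algorithms from a designed initialization [7], which says nothing about the rest of the landscape. For Max-Cut, one family of quantum circuits has no local optima with exponentially many parameters, and cannot achieve this with polynomially many unless P = NP [5]. Table 1 compares the guarantees.

**Table 1: Guarantees for Max-Cut.**

| Paper | Polynomial size and sampling time | Landscape | Ratio |
|---|---|---|---|
| [2] | No | Invex | 1 |
| [5] | No | No bad local optima | 1 |
| [4] | Yes | Not provided | 0.878 is representable |
| **Theorem 1** | **Yes** | **No bad local optima** | **0.878** |
| **Theorem 3** | **Yes** | **Invex** | **1/2 is optimal** |

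We take the idea of an invex relaxation from Barik and Honorio [1]. For regression with hidden binary labels, they use an objective that is linear in a relaxed combinatorial block and convex in a continuous block. They do not seek joint convexity. Instead, they argue from the KKT conditions, using an invexity kernel shared by all summands and an explicit witness, and they optimize the blocks alternately. Our solution generators have a similar design, where the summands are the instances and the witness is an idle copy of the model. None of the results of [1] is used in our proofs.

**Contribution.**

- **Settling the problem.** Every approximation ratio achievable in polynomial time is achieved by a trainable and samplable generator (Theorem 1).
- **Invex relaxation.** An algorithm that optimizes exactly over a fixed set of distributions yields a samplable generator with an invex objective (Theorem 2).
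- **The price of invexity.** We give a formula for the best ratio of an invex generator for each Boolean predicate (Theorem 3). The upper bound applies to every architecture that can be trained to its global optimum.

## 2 Notation and Problem Definition

We follow [2], with polynomial bounds rescaled to 1. A problem of size $n$ has a solution set $\mathcal S$ and an efficiently computable feature map $\psi:\mathcal S\to\mathbb R^d$ with $\|\psi(s)\|\le1$. An instance is a vector $z\in\mathbb R^m$ with $\|z\|\le 1$, drawn from a prior $\mathcal D$. Here $d,m\le\mathrm{poly}(n)$.

The reward of $s$ on $z$ is $\langle Mz,\psi(s)\rangle$. The matrix $M$ is *unknown* and lies in the Frobenius unit ball $\mathbb B\subset\mathbb R^{d\times m}$. The learner can draw instances and query rewards.

Let $\mathrm{opt}(c)=\max_s\langle c,\psi(s)\rangle$ and $\mathrm{OPT}=\mathbb E\,\mathrm{opt}(Mz)$. Let $\mathcal K$ be a set of reward vectors in the unit ball, such as those given by non-negative edge weights. The pair $(M,\mathcal D)$ is *admissible* if $Mz\in\mathcal K$ almost surely. A randomized polynomial-time algorithm $\mathcal A$ is an *α-approximation* if
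$$\mathbb E\langle c,\psi(\mathcal A(c))\rangle\ge\alpha\,\mathrm{opt}(c)\qquad\text{for all }c\in\mathcal K.$$
Minimization problems are covered by negating the costs, in which case $\alpha\ge1$. We allow $0<\alpha\le\mathrm{poly}(n)$.

Fix $\varepsilon\in(0,1)$. A *generator* maps a parameter $w\in\mathcal W$ and an instance $z$ to a random solution in time $\mathrm{poly}(n,1/\varepsilon)$. It does not see $M$, since otherwise it could ignore $w$ and run $\mathcal A$. Its expected reward is $V(w)$. As in [2], training maximizes
$$F(w)=V(w)-R(w),$$
where the regularizer $R$ does not depend on $M$. Our regularizers satisfy $|R|\le\varepsilon/4$. We describe our constructions in real arithmetic.

**Definition 1 (Global trainability).** A generator is *globally trainable with ratio α* if the following hold.

1. For every $(M,\mathcal D)$, a $\mathrm{poly}(n,1/\varepsilon)$-time algorithm finds, with probability at least $2/3$, a parameter $\hat w$ with $V(\hat w)\ge\sup V-\varepsilon$.
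2. For admissible pairs, $\sup V\ge\alpha\,\mathrm{OPT}-\varepsilon$.

Let $\Pi$ be the orthogonal projector onto the span of the differences $\psi(s)-\psi(s')$, which we take as known. The vector $\psi_0=(I-\Pi)\psi(s)$ does not depend on $s$. Fix an efficiently samplable distribution $U$ on $\mathcal S$, with feature mean $\bar\psi$ and feature covariance $C\preceq\Pi$. We write $\|v\|_C^2=v^\top Cv$. Throughout, $g\sim N(0,I_d)$ and
$$L=2(1+\alpha),\qquad\beta=\frac{\varepsilon}{8},\qquad\sigma=\frac{\varepsilon}{8L\sqrt d}.$$
Proofs omitted from the main text are in the supplementary material.

## 3 Our New Generators and Invexity

We use Hanson's notion [8], written for maximization over a convex set $\mathcal W$.

**Definition 2 (Invex objective).** $F$ is *invex* if for each $w\in\mathcal W$ there is a feasible direction $\eta(w)$, called the kernel, such that $F(w')-F(w)\le\langle\eta(w),\nabla F(w)\rangle$ for all $w'\in\mathcal W$.

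Feasibility of the kernel is what makes every KKT point a global maximum. Our first building block has the kernel direction $M-W$ on every instance, so its invexity survives averaging over any prior.

**Definition 3 (Duel).** For $\|\theta\|\le1$, the *duel at θ* draws $s,s'\sim U$ independently. It outputs $s$ with probability $\frac12+\frac14\langle\theta,\psi(s)-\psi(s')\rangle$, and $s'$ otherwise.

**Lemma 1.** *The duel has mean feature $\bar\psi+\frac12C\theta$. Let $Q(W)=\mathbb E\|(W-M)z\|_C^2$. The expected reward of the duel at $Wz$, minus $\frac14\mathbb E\|Wz\|_C^2$, equals a constant minus $\frac14Q(W)$. Moreover, $\langle\nabla Q(W),M-W\rangle=-2Q(W)$.*

The second building block is Gaussian smoothing of a solver, as in perturbed optimizers [9].

**Lemma 2.** *For a randomized map $\mathcal B:\mathbb R^d\to\mathcal S$, the function $\mu(\theta)=\mathbb E\,\psi(\mathcal B(\theta+\sigma g))$ is smooth, with*
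$$D\mu(\theta)=\sigma^{-1}\,\mathbb E\big[\psi(\mathcal B(\theta+\sigma g))\,g^\top\big].$$
*Its first and second derivatives along a unit vector have norm at most $1/\sigma$ and $2/\sigma^2$, respectively.*

A *range oracle* is a randomized polynomial-time map $\mathcal O:\mathbb R^d\to\mathcal S$ whose mean feature maximizes $\langle\theta,\cdot\rangle$ over a fixed compact set $Y\subseteq\mathrm{conv}\,\psi(\mathcal S)$, for every input θ. It has ratio α if $\max_{y\in Y}\langle c,y\rangle\ge\alpha\,\mathrm{opt}(c)$ on $\mathcal K$. In mechanism design, such algorithms are called maximal in distributional range [11].

**Definition 4 (One-copy generator).** The parameter is $W\in\mathbb B$. With probability $1-\beta$, output $\mathcal O(Wz+\sigma g)$. Otherwise, run the duel at $Wz$. The regularizer is
$$R(W)=\tfrac\beta4\,\mathbb E\|Wz\|_C^2-(1-\beta)\,\sigma\,\mathbb E\langle g,\psi(\mathcal O(Wz+\sigma g))\rangle .$$

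This is a samplable counterpart of the regularized fast/slow mixture of [2].

A general α-approximation $\mathcal A$ is not a range oracle, and its smoothed reward may have deep local maxima. We handle this with a relaxed binary choice between two copies of the model. First we extend $\mathcal A$ to all inputs. Given θ, the algorithm $\tilde{\mathcal A}$ finds $\hat c\in\mathcal K$ minimizing the convex function
$$J_\theta(c')=(1-\alpha)\langle c',\psi_0\rangle+(1+\alpha)\|\Pi(c'-\theta)\|$$
to additive accuracy β, and returns $\mathcal A(\hat c)$.

**Definition 5 (Two-copy generator).** The parameter is $w=(p,W_1,W_2)$, where $p=(p_1,p_2)$ is a probability vector and $W_1,W_2\in\mathbb B$. With probability $1-\beta$, draw $i\sim p$ and output $\tilde{\mathcal A}(W_iz+\sigma g)$. Otherwise, draw $i$ uniformly and run the duel at $W_iz$. The regularizer is
$$R(w)=\tfrac\beta8\sum_i\mathbb E\|W_iz\|_C^2+\beta p_1p_2 .$$

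Let $G(W)\in[-1,1]$ be the expected reward of $\tilde{\mathcal A}(Wz+\sigma g)$. By Lemma 1,
$$F(w)=(1-\beta)\sum_ip_iG(W_i)-\frac\beta8\sum_iQ(W_i)-\beta p_1p_2+\text{const}.\tag{1}$$
This objective need not be invex. It is invex in $W_i$ whenever $p_i=0$, and that will be enough.

## 4 Our Theoretical Analysis

### 4.1 KKT conditions

We call $w$ a *δ-KKT point* if
$$\langle\nabla F(w),w'-w\rangle\le\delta\qquad\text{for all }w'\in\mathcal W.\tag{2}$$
Every local maximum satisfies (2) with $\delta=0$.

### 4.2 Assumptions

**Assumption 1 (Variance).** $C\succeq\nu\Pi$ for a known $\nu\in(0,1]$ with $1/\nu\le\mathrm{poly}(n)$.

This is the variance condition of [2], except that $U$ need not be uniform and must be samplable.

**Assumption 2 (Admissible rewards).** $\mathcal K$ is a polytope with an explicit description of polynomial size.

Under Assumption 2, $\tilde{\mathcal A}$ runs in polynomial time. It also tolerates errors in its input.

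**Lemma 3.** *Under Assumptions 1 and 2, for every admissible pair and every $W\in\mathbb B$,*
$$G(W)\ge\alpha\,\mathrm{OPT}-\frac\varepsilon4-L\sqrt{Q(W)/\nu}.$$

From now on, $\delta=\beta\sigma\nu\varepsilon^2/(768L^2)$, which is inverse polynomial in $n$ and $1/\varepsilon$.

### 4.3 Construction of the Witness

**Theorem 1 (Every ratio is trainable).** *Suppose Assumptions 1 and 2 hold and $\mathcal A$ is an α-approximation. The two-copy generator has $2dm+2$ parameters and is samplable in polynomial time. For every admissible pair $(M,\mathcal D)$:*

1. *Every δ-KKT point with $\min(p_1,p_2)\le\delta$ satisfies $V(w)\ge\alpha\,\mathrm{OPT}-\varepsilon$.*
2. *Every other δ-KKT point has a two-sided feasible direction of positive curvature. In particular, every local maximum of $F$ satisfies $V(w)\ge\alpha\,\mathrm{OPT}-\varepsilon$.*
3. *From any starting point, a first-order method using only stochastic gradients of $F$ finds a point with $V(w)\ge\alpha\,\mathrm{OPT}-\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, with probability at least $0.99$.*

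**Proof Sketch.** The argument has three steps.

- Curvature in $p$ makes one copy idle at a local maximum.
- The idle copy sees only the invex term, so stationarity makes it an α-approximate solver.
- Stationarity in $p$ says that the active copy is almost as good as this witness.

Unused units also certify optimality in low-rank factorization and in wide networks [10]. There, one uses a search over all values of the unused unit. Here the invex term moves the unit to the required value. Parts 1 and 2 are proved next, and part 3 in Appendix C.

### 4.4 Verifying the Witness

Let $w$ be a δ-KKT point with, say, $p_2\le\delta$. Write $G_i=G(W_i)$.

First apply (2) with $W_2$ replaced by $M\in\mathbb B$. By (1) and Lemma 1,
$$(1-\beta)\,p_2\,\langle\nabla G(W_2),M-W_2\rangle+\tfrac\beta4Q(W_2)\le\delta .$$
Lemma 2 bounds the inner product by $2/\sigma$ in absolute value. Hence $Q(W_2)\le12\delta/(\beta\sigma)=\nu\varepsilon^2/(64L^2)$, and Lemma 3 gives
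$$G_2\ge\alpha\,\mathrm{OPT}-3\varepsilon/8.\tag{3}$$

Next apply (2) with $p$ replaced by $(0,1)$:
$$(1-\beta)\,p_1(G_2-G_1)-\beta p_1(p_1-p_2)\le\delta .$$
Put $\bar G=p_1G_1+p_2G_2$. Since $G_2-\bar G=p_1(G_2-G_1)$, we get $(1-\beta)\bar G\ge(1-\beta)G_2-\beta-\delta$. All rewards lie in $[-1,1]$, so
$$V(w)\ge(1-\beta)\bar G-\beta\ge G_2-3\beta-\delta .$$
Together with (3), this proves part 1.

If $0<p_1<1$, the direction $(1,-1)$ in $p$ is feasible on both sides, and the second derivative of $F$ along it is $2\beta>0$. Such a point is not a local maximum. This proves part 2. ∎

### 4.5 Verifying Invexity

With a range oracle, one copy suffices and there are no saddle points.

**Theorem 2 (Invex generators).** *Suppose Assumption 1 holds and $\mathcal O$ is a range oracle with ratio α. For every $(M,\mathcal D)$, the objective of the one-copy generator is maximized at $M$ and is invex, with kernel*
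$$\eta(W)=\frac{M-W}{\beta\sigma\nu}.$$
*Every δ-KKT point satisfies $V(W)\ge\sup V-\varepsilon$, and also $V(W)\ge\alpha\,\mathrm{OPT}-\varepsilon$ if the pair is admissible. The generator is globally trainable with ratio α.*

### 4.6 The Price of Invexity

Let $P:\{\pm1\}^k\to\{0,1\}$ be a predicate that is not identically zero. An instance of Max-$P$ is a probability distribution over constraints $P(b_1x_{i_1},\dots,b_kx_{i_k})$, with distinct indices and signs $b_l\in\{\pm1\}$. The satisfied weight is $\mathrm{val}(x)$.

Write $x_T=\prod_{i\in T}x_i$. Let $P=\sum_S\hat P(S)x_S$ be the Fourier expansion, and let $P^{=j}$ be its part of degree $j$. Define
$$\mathcal J=\{j\ge2:P^{=j}\ne0\},\qquad\rho=\max\{\mathbb E\,t:\ \mathbb E\,t^j=0\text{ for all }j\in\mathcal J\},$$
where $t$ ranges over random variables in $[-1,1]$. Finally, set
$$\alpha_P=\inf_\pi\frac{\hat P(\emptyset)+\rho\,|\mathbb E_\pi P^{=1}|}{\mathbb E_\pi P},\tag{4}$$
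where π ranges over distributions on $\{\pm1\}^k$ with $\mathbb E_\pi P>0$.

We use the features $\psi(x)=d^{-1/2}(x_T)_{|T|\in\{0,1\}\cup\mathcal J}$. The set $\mathcal K$ consists of the Fourier coefficient vectors of the functions $\mathrm{val}$, so the reward is $\mathrm{val}(x)/\sqrt d$. Max-Cut is encoded in the same way, with $|T|\in\{0,2\}$. Uniform $U$ gives $C=\Pi/d$, and both assumptions hold.

**Theorem 3 (Optimal invex ratio).**

1. *Max-$P$ has an invex, globally trainable generator with ratio $\alpha_P$.*
2. *If Max-$P$ has any globally trainable generator with a constant ratio $\alpha>\alpha_P$, then SAT has a randomized quasi-polynomial-time algorithm. If $2\notin\mathcal J$, then in fact NP = RP.*
3. *If Max-Cut has any globally trainable generator with a constant ratio $\alpha>1/2$, then SAT has a randomized quasi-polynomial-time algorithm.*

**Proof Sketch.** For part 1, we bias the variables so that all non-linear terms vanish in expectation. For parts 2 and 3, a better ratio forces the generator to contain distributions that correlate with a planted assignment at some degree $j\ge2$. After a random relabeling, global training then approximates every form of degree $j$ within a constant factor, which is known to be hard. The full proof is in Appendix E.

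Random relabeling was used against truthful mechanisms by Dughmi and Vondrák [12]. Biasing toward the linear part of a predicate is a known algorithmic idea [13]. Part 2 needs training to succeed only on admissible rewards. Part 3 also trains on signed edge weights, which Definition 1 and the framework of [2] allow.

**Corollary 1.** *Assume SAT has no randomized quasi-polynomial-time algorithm. If $P$ has a non-zero Fourier coefficient of positive even degree, then no globally trainable generator improves on the ratio $\hat P(\emptyset)$ of a random assignment by a constant.*

Indeed, a vanishing even moment forces $t=0$. Thus $\rho=0$ and $\alpha_P=\hat P(\emptyset)$.

## 5 Application to Concrete Problems

**Constraint satisfaction.** The last column below uses the hypothesis of Corollary 1.

| Problem | Ratio from Theorem 1 | Best invex ratio |
|---|---|---|
| Max-Cut | 0.878 [16] | 1/2 |
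| Max-E2SAT | 0.940 [18] | 3/4 |
| Majority of three | 2/3 [19] | 7/12 |

Under the Unique Games Conjecture, no efficient method improves on the Goemans–Williamson constant for Max-Cut [17].

For majority, $P=\frac12+\frac14(x_1+x_2+x_3-x_1x_2x_3)$ and $\mathcal J=\{3\}$. The inequality $3t-4t^3\le1$ on $[-1,1]$ gives $\rho\le1/3$. Equality holds when $t=\frac12$ with probability $\frac89$ and $t=-1$ otherwise. Also $\mathbb E_\pi P^{=1}\ge\mathbb E_\pi P-\frac34$. Hence (4) equals $7/12$, attained at the point mass on $(1,1,-1)$.

**Metric TSP.** Take ψ to be the edge indicator of a tour divided by $\sqrt n$, and let $U$ be uniform. Differences of tours have zero sum at every vertex, and the symmetric group acts irreducibly on that space. So $C=\nu\Pi$ with $\nu\ge\mathrm{tr}(C)/d=\Omega(n^{-2})$. Theorem 1 applied to Christofides' algorithm [20] gives ratio $3/2$.

**Matching.** Let $U$ be uniform over the empty matching and the single edges. An exact algorithm is a range oracle, so Theorem 2 gives an invex, samplable generator of ratio 1 for maximum-weight matching in general graphs. The bipartite case is in [2].

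**Remaining saddle points.** We do not know whether the saddle points in Theorem 1 can also be made α-approximate for every prior. For one graph, a simple generator shows that this requirement is weaker than invexity.

**Proposition 1.** *Fix a graph with non-negative weights. For $Z\succeq0$ with unit diagonal, output the signs of a sample from $N(0,\frac34Z+\frac14I)$. At every KKT point of the expected cut, the expected cut is at least $\frac12+\frac3{4\pi}>0.738$ times the maximum cut.*

The generators of Theorems 1 and 2 contain a solver as a layer, and we have not optimized their polynomial running times. These two theorems make no claim about standard neural architectures.

# Supplementary Material

## A Proof of Lemmas 1 and 2

Write $\psi,\psi'$ for the features of the two draws in the duel. Its mean feature is
$$\mathbb E\big[\tfrac12(\psi+\psi')+\tfrac14\langle\theta,\psi-\psi'\rangle(\psi-\psi')\big]=\bar\psi+\tfrac12C\theta .$$
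For any $c$,
$$\langle c,\bar\psi+\tfrac12C\theta\rangle-\tfrac14\|\theta\|_C^2=\langle c,\bar\psi\rangle+\tfrac14\|c\|_C^2-\tfrac14\|\theta-c\|_C^2 .$$
Take $c=Mz$ and $\theta=Wz$, and average over $z$. The last claim of Lemma 1 holds because $Q$ is a quadratic form in $W-M$.

For Lemma 2, μ is the convolution of a bounded function with a Gaussian density, so we may differentiate the density. Along a unit vector $v$, the first two derivatives are $\sigma^{-1}\mathbb E[\psi\,\langle g,v\rangle]$ and $\sigma^{-2}\mathbb E[\psi\,(\langle g,v\rangle^2-1)]$. The bounds follow from $\|\psi\|\le1$. ∎

## B Proof of Lemma 3

Fix $c\in\mathcal K$ and $\theta\in\mathbb R^d$, and let $\hat c$ be the point chosen by $\tilde{\mathcal A}$. Put $b=\langle\hat c-c,\psi_0\rangle$ and $\Delta=\|\Pi(\hat c-c)\|$. Every solution satisfies $|\langle\hat c-c,\psi(s)\rangle-b|\le\Delta$. Using this twice,
$$\mathbb E\langle c,\psi(\mathcal A(\hat c))\rangle\ge\alpha\,\mathrm{opt}(\hat c)-b-\Delta\ge\alpha\,\mathrm{opt}(c)-(1-\alpha)b-(1+\alpha)\Delta .$$
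The inequality $J_\theta(\hat c)\le J_\theta(c)+\beta$ and the triangle inequality give
$$(1-\alpha)b+(1+\alpha)\Delta\le L\|\Pi(\theta-c)\|+\beta .$$
Now take $c=Mz$ and $\theta=Wz+\sigma g$. Assumption 1 gives $\mathbb E\|\Pi(\theta-c)\|\le\sqrt{Q(W)/\nu}+\sigma\sqrt d$. Finally, $\beta+L\sigma\sqrt d=\varepsilon/4$. ∎

## C Alternate Optimization Algorithm and Proof of Theorem 1, Part 3

By (1) and Lemma 2, the Hessian of $F$ has norm at most $H=5/\sigma^2$. The diameter of $\mathcal W$ is less than 4. Set $\gamma=\delta/(64H)$ and $\xi=\delta^2/(4096H)$.

The gradient of $F$ has an unbiased estimate with polynomially bounded variance. To see this, write $r$ for an observed reward.

- For the smoothed solver, $G(W)=\mathbb E\,r$ and $\nabla G(W)=\sigma^{-1}\mathbb E[r\,gz^\top]$.
- The gradient of the duel's reward is $\frac14\mathbb E[(r-r')(\psi-\psi')z^\top]$.
- The gradient of $R$ is estimated from samples of $U$ and $\mathcal D$.

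By Chebyshev's inequality and a union bound, batches of polynomial size make all estimates below ξ-accurate with probability at least $0.99$.

**Algorithm 1.** Start anywhere and repeat the following steps.

- **(a)** Estimate $\nabla F(w)$. Move $p$ to the vertex with the larger estimated partial derivative.
- **(b)** Compute an estimate $\hat\nabla$ of the gradient at the new point $w$. Let $w'\in\mathcal W$ maximize $\langle\hat\nabla,w'-w\rangle$. If this maximum is at most $\delta/2$, return $w$. Otherwise, set $w\leftarrow w+\gamma(w'-w)$.

Step (b) is a Frank–Wolfe step, and $w'$ has a closed form.

Since $F$ is convex in $p$ on the simplex, step (a) lowers $F$ by at most $4\xi=\delta^2/(1024H)$. If step (b) does not return, it raises $F$ by at least
$$\gamma(\delta/2-4\xi)-8H\gamma^2\ge\gamma\delta/4-8H\gamma^2=\delta^2/(512H).$$
As $|F|\le2$, the algorithm returns within $O(H/\delta^2)$ rounds. At the returned point, $p$ is a vertex, and (2) holds because $\delta/2+4\xi\le\delta$. Part 1 now applies. ∎

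## D Proof of Theorem 2

Let $h(\theta)=\max_{y\in Y}\langle\theta,y\rangle$ and $\Phi(\theta)=\mathbb E\,h(\theta+\sigma g)$. Then Φ is convex, and $\Phi\ge h$ by Jensen's inequality. Almost everywhere, $\nabla h$ exists and equals the mean feature of $\mathcal O$. Thus $\nabla\Phi$ is the function μ of Lemma 2 with $\mathcal B=\mathcal O$, and
$$\Phi(\theta)-\langle\theta,\mu(\theta)\rangle=\sigma\,\mathbb E\langle g,\psi(\mathcal O(\theta+\sigma g))\rangle .$$
Define
$$\Psi(\theta)=(1-\beta)\Phi(\theta)+\beta\big(\langle\theta,\bar\psi\rangle+\tfrac14\|\theta\|_C^2\big).$$
Put $\theta=Wz$ and $c=Mz$. The generator has mean feature $\nabla\Psi(\theta)$, and $R(W)=\mathbb E[\langle\theta,\nabla\Psi(\theta)\rangle-\Psi(\theta)]$. Hence
$$F(W)=\mathbb E\big[\Psi(\theta)+\langle\nabla\Psi(\theta),c-\theta\rangle\big]\le\mathbb E\,\Psi(c)=F(M).$$

The matrix $\nabla^2\Phi$ is positive semidefinite and has norm at most $1/\sigma$. Its range lies in that of Π, because $(I-\Pi)\mu$ is constant. Therefore
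$$\tfrac{\beta\nu}2\,\Pi\preceq\nabla^2\Psi\preceq\tfrac1\sigma\,\Pi .$$
Taylor's formula and direct differentiation now give
$$F(M)-F(W)\le\frac1{2\sigma}\mathbb E\|\Pi(c-\theta)\|^2,$$
$$\langle\nabla F(W),M-W\rangle=\mathbb E\,(c-\theta)^\top\nabla^2\Psi(\theta)(c-\theta)\ge\frac{\beta\nu}2\mathbb E\|\Pi(c-\theta)\|^2 .$$
This proves invexity with the stated kernel.

At a δ-KKT point, $F(W)\ge F(M)-\varepsilon/4$. Since $|R|\le\sigma\sqrt d+\beta/4\le\varepsilon/4$, we obtain
$$V(W)\ge F(M)-\varepsilon/2\qquad\text{and}\qquad\sup V\le F(M)+\varepsilon/4.$$
For admissible pairs, $F(M)\ge\mathbb E\,h(c)-2\beta\ge\alpha\,\mathrm{OPT}-\varepsilon/4$. Both bounds on $V(W)$ follow.

Finally, Lemma 2 bounds the Hessian of $F$ by $H$. The gradient of $\Phi(\theta)-\langle\theta,\mu(\theta)\rangle$ is $-D\mu(\theta)\theta$, which Lemma 2 lets us estimate. So step (b) of Algorithm 1 alone finds a δ-KKT point in polynomial time. ∎

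## E Proof of Theorem 3

### E.1 Attaining the ratio

Fix a law of $t$ attaining ρ. By Carathéodory's theorem, we may take it to have finite support. Given θ, put $y_i=\mathrm{sign}(\theta_{\{i\}})$, breaking ties arbitrarily. Draw $t$, and then draw independent bits $x_i$ with means $ty_i$.

Then $\mathbb E\,x_i=\rho y_i$, and $\mathbb E\,x_T=0$ for $|T|\in\mathcal J$. So this procedure is a range oracle for
$$Y=\{d^{-1/2}(1,\rho y,0):y\in\{\pm1\}^n\}.$$

Consider an instance with optimum $x^*$. Let π be the law of $(b_lx^*_{i_l})_{l\le k}$ under a random constraint. Then $\mathrm{val}(x^*)=\mathbb E_\pi P$, and the linear part of $\mathrm{val}$ equals $\pm\mathbb E_\pi P^{=1}$ at $\pm x^*$. The oracle's expected value is therefore at least
$$\hat P(\emptyset)+\rho\,|\mathbb E_\pi P^{=1}|\ge\alpha_P\,\mathrm{val}(x^*).$$
Theorem 2 proves part 1.

### E.2 Tools

A *$j$-form* is a non-zero polynomial $f(x)=\sum_{|T|=j}f_Tx_T$ on $\{\pm1\}^n$, scaled so that $\sum_T|f_T|=1$. Let $f^*=\max f$. For uniform $x$ conditioned on $x_T=\mathrm{sign}(f_T)$, the mean of $f$ is $|f_T|$. Hence $f^*\ge n^{-j}$.

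**Known hardness.** *For each $j\ge2$ and each constant $\kappa'>0$, a deterministic reduction maps SAT formulas to pairs $(f,v)$, where $f$ is a $j$-form and $v>0$. Satisfiable formulas give $f^*\ge v$, and unsatisfiable ones give $f^*<\kappa'v$. The reduction takes quasi-polynomial time for $j=2$ and polynomial time for $j\ge3$.*

For $j=2$, this is the reduction of Arora, Berger, Hazan, Kindler and Safra [15], whose gap is a positive power of $\log n$. For $j=3$, it is Håstad's theorem [14] that systems of parity equations, each on exactly three variables, with value at least $1-\zeta$ are NP-hard to distinguish from those with value at most $\frac12+\zeta$, for every $\zeta>0$. For $j>3$, multiply the cubic form by $j-3$ new variables. Its maximum is unchanged because it is odd.

We also use the following elementary bound, for $B,\kappa>0$:
$$X\le B\ \text{ and }\ \mathbb EX\ge\kappa B\quad\Longrightarrow\quad\Pr(X\ge\kappa B/2)\ge\kappa/2.\tag{5}$$

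For $u\in\{\pm1\}^n$, let $e_j(u)$ be the average of $u_T$ over all $|T|=j$. Comparing sampling with and without replacement gives
$$|e_j(u)-e_1(u)^j|\le j^2/n.\tag{6}$$
We write $x\circ y$ for the entrywise product.

In what follows, the prior is a point mass at a unit vector, so $Mz$ can be any vector of the unit ball. We run the generator with $\varepsilon=\varepsilon_n/\sqrt d$, where $\varepsilon_n=n^{-k-1}$. Its family of output distributions then depends only on $n$.

### E.3 A better ratio forces non-linear correlation

Suppose $\alpha>\alpha_P$. Choose a rational π such that, with $a_j=\mathbb E_\pi P^{=j}$,
$$\alpha\,\mathbb E_\pi P>\hat P(\emptyset)+\rho|a_1|.\tag{7}$$
For $y\in\{\pm1\}^n$, define a planted instance as follows. Draw a uniform tuple of distinct indices, draw $u\sim\pi$, and set $b_l=u_ly_{i_l}$. Its value function is
$$\mathrm{val}_y(x)=\hat P(\emptyset)+a_1e_1(x\circ y)+\sum_{j\in\mathcal J}a_je_j(x\circ y),$$
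and $\mathrm{val}_y(y)=\mathbb E_\pi P$.

By the ratio guarantee, some parameter has expected value at least $\alpha\,\mathbb E_\pi P-2\varepsilon_n$ on this instance. Fix one for each $y$, and let $\mathbb E_y$ denote expectation over its output $x$. Put $\omega_j(y)=\mathbb E_y\,e_j(x\circ y)$.

We claim that there is a constant $\kappa>0$ such that, for all large $n$,
$$\max_{j\in\mathcal J}|\omega_j(y)|\ge\kappa\qquad\text{for every }y.\tag{8}$$
Otherwise, there is a sequence of pairs $(n,y)$ with $n\to\infty$ along which $\omega_j(y)\to0$ for all $j\in\mathcal J$. Pass to a subsequence on which the law of $t=e_1(x\circ y)$ converges weakly. By (6), the limit has $\mathbb E\,t^j=0$ for $j\in\mathcal J$, and so $|\mathbb E\,t|\le\rho$. Taking limits gives
$$\alpha\,\mathbb E_\pi P\le\hat P(\emptyset)+a_1\mathbb E\,t,$$
which contradicts (7). If $\mathcal J$ is empty, this contradiction already proves part 2.

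For even $j$, (6) gives $\omega_j(y)\ge-j^2/n$. So for large $n$, only odd $j$ can have $\omega_j(y)\le-\kappa$. By (8), for each large $n$ there is a degree $j=j(n)\in\mathcal J$ such that $|\omega_j(y)|\ge\kappa$ for at least a $1/k$ fraction of all $y$.

### E.4 Global training approximates every form

Let $f$ be a $j$-form with $j=j(n)$, and let $x^*$ maximize it. Draw a uniform permutation τ of $[n]$ and uniform signs $\chi_1,\dots,\chi_n$. Define
$$f'(x)=f(\chi_1x_{\tau(1)},\dots,\chi_nx_{\tau(n)}),\qquad y_{\tau(i)}=\chi_ix_i^*.$$
The vector $y$ is used only in the analysis. It is uniform and independent of τ. Since $\chi_ix_{\tau(i)}=x_i^*\,(x\circ y)_{\tau(i)}$, averaging over τ gives
$$\mathbb E_\tau\big[\mathbb E_yf'(x)\,\big|\,y\big]=\omega_j(y)\,f^*.\tag{9}$$

We have $f'\le f^*$, and also $-f'\le f^*$ when $j$ is odd. Apply (5) to (9). With probability at least $\kappa/(2k)$ over the relabeling, some parameter of the generator gives $\varsigma f'$ an expectation of at least $\kappa f^*/2$. Here $\varsigma=1$ for even $j$, and ς is one of $\pm1$ for odd $j$. In the odd case we try both signs.

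Next we encode $\varsigma f'$ as an instance of Max-$P$. Fix $S\subseteq[k]$ with $|S|=j$ and $\hat P(S)\ne0$, and draw a constraint as follows.

1. Draw $T$ with probability $|f'_T|$.
2. Place the indices of $T$ in the positions $S$, and fill the other positions with distinct further indices.
3. Draw $b$ uniformly subject to $b_S=\mathrm{sign}(\varsigma f'_T\hat P(S))$.

All characters of $b$ except $b_\emptyset$ and $b_S$ have mean zero. Hence
$$\mathrm{val}(x)=\hat P(\emptyset)+|\hat P(S)|\,\varsigma f'(x).$$

Train the generator on this instance. On the event above, with probability at least $2/3$, the trained parameter gives $\varsigma f'$ an expectation of at least
$$\kappa f^*/2-\varepsilon_n/|\hat P(S)|\ge\kappa f^*/4,$$
for large $n$, because $f^*\ge n^{-k}$. By (5), one sample has $\varsigma f'(x)\ge\kappa f^*/8$ with probability at least $\kappa/8$. Negate $x$ if $\varsigma=-1$, and undo the relabeling. With constant probability, we have found in polynomial time a point where $f\ge\kappa f^*/8$.

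To decide a SAT formula, apply the reductions of Section E.2 with $\kappa'=\kappa/8$ for all $j\in\mathcal J$. Pad the resulting forms with unused variables to a common large size $n$. Run the procedure on each pair $(f,v)$, and accept if some run finds $x$ with $f(x)\ge\kappa'v$.

An unsatisfiable formula is never accepted. A satisfiable formula is accepted with constant probability, through the form of degree $j(n)$. The running time is quasi-polynomial, and it is polynomial if $2\notin\mathcal J$. This proves part 2.

### E.5 Max-Cut

Take $k=2$ and $n=2N$. For a balanced $y\in\{\pm1\}^n$, plant the complete bipartite graph between its two sides. Let $x^+$ and $x^-$ be the restrictions of $x$ to these sides. The cut fraction is $\frac12\big(1-e_1(x^+)e_1(x^-)\big)$, so some parameter satisfies
$$-\tfrac12\,\mathbb E_y\big[e_1(x^+)e_1(x^-)\big]\ge\alpha-\tfrac12-2\varepsilon_n.\tag{10}$$

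Given a 2-form $f$ on $N$ variables with maximizer $x^*$, put $\tilde f(u,u')=f((u-u')/2)$. This is a 2-form on $n$ variables. By multilinearity its maximum is $f^*$, attained at the balanced point $(x^*,-x^*)$. Relabel its variables by a uniform permutation. Call the resulting form $f'$, and let $y$ be the image of this maximizer.

Given $y$, the $i$-th argument of $f$ is $x_i^*(x_{\ell(i)}-x_{r(i)})/2$, where $\ell$ and $r$ are independent uniform bijections from $[N]$ to the two sides. Therefore
$$\mathbb E[f'(x)\mid y]=\frac{f^*}4\Big(e_2(x^+)+e_2(x^-)-2e_1(x^+)e_1(x^-)\Big)$$
for each fixed $x$. By (6) and (10), the expectation of this under $\mathbb E_y$ is at least $\kappa f^*$ for large $n$, where $\kappa=\frac12(\alpha-\frac12)$.

Train directly on the reward $f'/\sqrt d$, whose coefficient vector lies in the unit ball. The two applications of (5) in Section E.4 again give a $\kappa/8$-approximation of $f^*$ with constant probability. The hardness result for $j=2$ proves part 3. ∎

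## F Proof of Proposition 1

Let $\lambda=3/4$, and write $\lambda Z_{ij}=\sin\phi$ with $|\sin\phi|\le\lambda$ and $|\phi|<\pi/2$. By Sheppard's formula, the edge $ij$ is cut with probability $\frac12-\phi/\pi$. Let $V(Z)$ be the expected cut, let $x^*$ be a maximum cut, and put $u=x_i^*x_j^*$. Per unit weight, this edge contributes $\frac12+q_u(\phi)/\pi$ to
$$V(Z)+\langle\nabla V(Z),\,x^*x^{*\top}-Z\rangle,\tag{11}$$
where
$$q_u(\phi)=\tan\phi-\phi-\frac{\lambda u}{\cos\phi},\qquad q_u'(\phi)=\frac{\sin\phi\,(\sin\phi-\lambda u)}{\cos^2\phi}.$$

For $u=-1$, the minimum is $q_{-1}(0)=\lambda$. For $u=1$, the minimum is at an endpoint. The two endpoint values are $-\arcsin\frac34$ and $\arcsin\frac34-6/\sqrt7$, and both exceed $-\pi/2$.

So edges cut by $x^*$ contribute at least $\frac12+\frac3{4\pi}$, and all other edges contribute a non-negative amount. At a KKT point, the inner product in (11) is at most zero. The claim follows. ∎
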